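\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prm}{\bm{\theta}}
\newcommand{\Prm}{\bm{\Theta}}
\newcommand{\Hprm}{\widehat{\bm{\theta}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bg}{\bm{g}}

\title{Decentralized Learning on Directed Graphs:\\ A Short Convergence Proof for Di-DGD}
\author{Claude}
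\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the non-convex convergence bound of Du and Wai for directed decentralized gradient descent (Di-DGD). We move the error of the Perron vector estimates into the gradients, and we bound the gradients by the stationarity measure itself. The result then follows from the descent inequality and the triangle inequality in a stepsize-weighted norm. No Lyapunov function or one-step contraction is needed, and the stepsizes need not be monotone. Our statement displays a start-up term and a normalization that are implicit in the original proof. Two-agent examples show that neither can be omitted.
\end{abstract}

\section{Introduction}
Decentralized learning allows a network of agents to train a common model without pooling their data. When links work in one direction only, row-stochastic weights are a natural choice, since each agent can select them without coordination.

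We consider $n\ge2$ agents on a directed graph $\mathcal G$ who cooperate to solve
\begin{equation}\label{eq:problem}
\textstyle\min_{\prm\in\RR^d}\ F(\prm):=\frac1n\sum_{i=1}^n f_i(\prm),
\end{equation}
where $f_i$ is smooth, possibly non-convex, and known only to agent $i$.

The decentralized gradient (DGD) method \cite{NO} was adapted to row-stochastic weights by Mai and Abed \cite{MA}; see also \cite{Xi}. For the resulting Di-DGD algorithm, Du and Wai \cite[Theorem 2.5]{DW} gave a finite-time bound in terms of the data heterogeneity and the spectral gap, with rate $\mathcal O(T^{-2/3})$. Their proof bounds the inverses of the Perron vector estimates and derives a contractive recursion for the squared consensus error. It then couples this recursion to the objective through a Lyapunov function, under three separate stepsize restrictions.

We ask: \emph{can the same bound be proved without a contraction or a Lyapunov function?} The answer is positive, and our contributions are as follows.
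\begin{itemize}[leftmargin=*]
\item We prove an explicit bound under a single stepsize condition (Theorem~\ref{thm:main}). The proof, in Appendix~\ref{app:main}, substitutes one scalar inequality into another.
\item We deduce the theorem of \cite{DW}, with its stepsize condition and its dependence on heterogeneity and topology (Corollary~\ref{cor:DW}). The argument applies whether the spectral gap refers to eigenvalues or to the operator norm.
\item We show that the two conventions we make explicit, on the initialization and on the start-up error, are needed for the statement to be true (Section~\ref{sec:examples}).
\end{itemize}

\noindent{\bf Related Works.}
To our knowledge, \cite[Appendices A and B]{DW} is the only earlier proof of this bound. The sequel \cite{DW2} treats time-varying weights, assuming bounded iterates and non-increasing, vanishing stepsizes. The classical short analysis of DGD unrolls the consensus error and bounds each gradient by a constant $G$ \cite{NO,ZY}. This yields $G^2$ where the bound of \cite{DW} has the squared heterogeneity. The analyses in \cite{Lian,Assran,Kol} retain the heterogeneity for doubly or column-stochastic weights. Like \cite{DW}, they compare the local gradients with $\nabla F$ at the average iterate, so the consensus error reappears in its own bound and must be absorbed separately.

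Our tools come from this literature. The average iterate is viewed as an inexact gradient method in \cite{YLY}, and the unrolled consensus error is summed over time in \cite{Lian}. Closing a loop of inequalities between sequence norms is the small-gain method, used for decentralized optimization in \cite{NOS}. Our convolution estimate is a stepsize-weighted form of the rolling sum lemmas in \cite[Lemma 5]{LCLY} and \cite[Lemma A.1]{LLY}. The former work, on gradient tracking, also treats the Perron estimation error as a deviation of the descent direction. Our contribution is the arrangement in Section~\ref{sec:reform}, which removes the intermediate estimates.

\section{Preliminaries}
This section recalls Di-DGD and the bound to be proved. Let $\bA\in\RR_+^{n\times n}$ be a weighted adjacency matrix of $\mathcal G$ with $\bA\one=\one$.

\begin{assumption}\label{as:graph}
The matrix $\bA$ is irreducible and aperiodic.
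\end{assumption}

\noindent By the Perron--Frobenius theorem \cite[Ch.~8]{HJ}, there is a unique $\bpi>\bm0$ with $\bpi^\top\bA=\bpi^\top$ and $\bpi^\top\one=1$. Moreover, $\bB:=\bA-\one\bpi^\top$ has spectral radius at most $1-\rho_{\bA}$ for some $\rho_{\bA}\in(0,1]$. Given stepsizes $\gamma_k>0$ and arbitrary $\prm_1^0,\dots,\prm_n^0$, Di-DGD runs
\begin{equation}\label{eq:didgd}
\prm_i^{k+1}=\sum_{j=1}^nA_{ij}\prm_j^k-\frac{\gamma_k}{nY_{ii}^k}\nabla f_i(\prm_i^k),
\qquad \bY^{k+1}=\bA\bY^k,
\end{equation}
where agent $i$ holds the $i$th row of $\bY^k\in\RR^{n\times n}$.

Throughout, the initialization satisfies
\begin{equation}\label{eq:init}
\bpi^\top\bY^0=\bpi^\top,\qquad Y_{ii}^k>0\quad\text{for all }i,k.
\end{equation}
The first condition is equivalent to $\bY^k\to\one\bpi^\top$, on which \cite[Lemma A.1]{DW} and the proof there rest. The second is automatic if $\bY^0$ is entrywise positive. Both hold for the usual choice $\bY^0=\bI$ when every $A_{ii}>0$. As in \cite{DW}, the objectives satisfy the following conditions for all $i$ and all $\prm,\prm'\in\RR^d$.

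\begin{assumption}\label{as:smooth}
$\|\nabla f_i(\prm)-\nabla f_i(\prm')\|\le L\|\prm-\prm'\|$, where $L>0$.
\end{assumption}
\begin{assumption}\label{as:bounded}
$\|\nabla f_i(\prm)\|\le G$.
\end{assumption}
\begin{assumption}\label{as:het}
$\|\nabla f_i(\prm)-\nabla F(\prm)\|\le\varsigma$.
\end{assumption}

Let $\Hprm^k:=\sum_i\pi_i\prm_i^k$, and write
\[
s_k:=\Big(\frac1n\sum_{i=1}^n\|\nabla F(\prm_i^k)\|^2\Big)^{1/2},\qquad
\Delta_T:=F(\Hprm^0)-F(\Hprm^T),\qquad
\Gamma_T:=\sum_{k<T}\gamma_k^3 .
\]
Set $C_{\pi1}:=\sum_i[(1-\pi_i)^2+(n-1)\pi_i^2]$ and $C_{\pi2}:=\sum_i\pi_i^{-2}$. Theorem 2.5 of \cite{DW} asserts that, for some constant $C_0$, the condition
\begin{equation}\label{eq:DWstep}
\gamma_k\le\frac{n\rho_{\bA}}{2L\sqrt{C_{\pi1}(C_{\pi2}+C_0)}}
\end{equation}
implies, for all $T\ge1$,
\begin{equation}\label{eq:DW}
\min_{k<T}s_k^2=\mathcal O\left(\frac{\Delta_T+\frac{\varsigma^2C_{\pi1}C_{\pi2}}{n^2\rho_{\bA}^2}\,\Gamma_T}{\sum_{k<T}\gamma_k}\right).
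\end{equation}
We read $\mathcal O(\cdot)$ as it is used in the proof in \cite{DW}. Each term of the numerator carries its own factor, which is independent of $T$ but may depend on the problem and on $\bA$. The last step of that proof also absorbs a start-up error, caused by the initial disagreement and the early errors in $Y_{ii}^k$. We shall display all these quantities.

\section{Convergence of Di-DGD}
\subsection{Time-Invariant Reformulation}\label{sec:reform}
Our first step is to charge the error in $Y_{ii}^k$ to the gradient. Define
\[
\bu_i^k:=\frac{\pi_i}{Y_{ii}^k}\nabla f_i(\prm_i^k),\qquad
\bar{\bu}^k:=\frac1n\sum_{i=1}^n\bu_i^k,\qquad
\bD:=\mathrm{Diag}(n\bpi)^{-1},\qquad
\bP:=\bI-\one\bpi^\top .
\]
Let $\Prm^k$, $\bU^k$, $\nabla\bm F^k\in\RR^{n\times d}$ have rows $\prm_i^k$, $\bu_i^k$, $\nabla f_i(\prm_i^k)$. For such matrices we write $\|\bm X\|_n:=\|\bm X\|_F/\sqrt n$, so that $\|\bm M\bm X\|_n\le\|\bm M\|_2\|\bm X\|_n$.

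The update \eqref{eq:didgd} becomes $\Prm^{k+1}=\bA\Prm^k-\gamma_k\bD\bU^k$, with fixed matrices $\bA$ and $\bD$. Since $\bpi^\top\bD=\one^\top/n$ and $\bP\bA=\bB\bP$, we obtain
\begin{equation}\label{eq:split}
\Hprm^{k+1}=\Hprm^k-\gamma_k\bar{\bu}^k,\qquad
\bP\Prm^k=\bB^k\bP\Prm^0-\sum_{t=1}^k\gamma_{k-t}\,\bB^{t-1}\bP\bD\,\bU^{k-t}.
\end{equation}
The rows of $\bP\Prm^k$ are the consensus errors $\prm_i^k-\Hprm^k$. The network and the initialization will enter through the two constants
\[
\kappa:=\sum_{t\ge0}\|\bB^t\bP\bD\|_2,\qquad
R:=\sum_{k\ge0}\big(L^2a_k^2+G^2\delta_k^2\big),
\]
where $a_k:=\|\bB^k\bP\Prm^0\|_n$ and $\delta_k:=\max_i|\pi_i/Y_{ii}^k-1|$. Both are finite (Lemma~\ref{lem:finite}), and neither depends on $T$ or on the stepsizes.

Our second step is to apply Assumption~\ref{as:het} at each agent's \emph{own} iterate, which gives $\|\nabla\bm F^k\|_n\le s_k+\varsigma$. By \eqref{eq:split}, the consensus error is then controlled by the stationarity measure, and it does not occur in its own bound. This is why no contraction is needed.

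\subsection{Finite-Time Bounds}
Write $\bar\gamma:=\max_{k<T}\gamma_k$. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:graph}--\ref{as:het} and \eqref{eq:init} hold, and that $\gamma_k\le3/(8L\kappa)$ for all $k$. Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
\sum_{k<T}\gamma_ks_k^2\le16\,\Delta_T+256\big(L^2\kappa^2\varsigma^2\,\Gamma_T+R\bar\gamma\big).
\end{equation}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}. If $F$ is bounded below, the choice $\gamma_k=cT^{-1/3}$ with $0<c\le3/(8L\kappa)$ gives
\[
\min_{k<T}s_k^2\le\frac{16\,(F(\Hprm^0)-\inf F)/c+256\,L^2\kappa^2\varsigma^2c^2}{T^{2/3}}+\frac{256R}{T},
\]
so the start-up term is of lower order.

To return to the constants of \cite{DW}, let $c_{\bA}:=\max\{1,\ \rho_{\bA}\sum_{t\ge0}\|\bB^t\|_2\}$.

\begin{corollary}[{cf.\ \cite[Theorem 2.5]{DW}}]\label{cor:DW}
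Suppose that Assumptions \ref{as:graph}--\ref{as:het} and \eqref{eq:init} hold, and that the stepsizes satisfy \eqref{eq:DWstep} with any $C_0\ge(c_{\bA}^2-1)C_{\pi2}$. Then, for every $T\ge1$,
\begin{equation}\label{eq:cor}
\min_{k<T}s_k^2\le
\frac{16\,\Delta_T+128\,c_{\bA}^2L^2\,\frac{\varsigma^2C_{\pi1}C_{\pi2}}{n^2\rho_{\bA}^2}\,\Gamma_T+256\,R\bar\gamma}{\sum_{k<T}\gamma_k}.
\end{equation}
In particular, \eqref{eq:DW} holds for all $T\ge1$ whenever $\varsigma>0$ or $R=0$.
\end{corollary}

\noindent Appendix~\ref{app:cor} contains the comparison of constants. In the remaining case, $\varsigma=0<R$, the bound \eqref{eq:cor} still holds but \eqref{eq:DW} can be false (Section~\ref{sec:examples}).

The gap $\rho_{\bA}$ is defined through eigenvalues in \cite{DW}, while the proof there uses the stronger property $\|\bB\|_2\le1-\rho_{\bA}$. The corollary covers both readings. Under the stronger one we have $c_{\bA}=1$, so \emph{every} $C_0\ge0$ is allowed.

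We note two by-products. Appendix~\ref{app:cor} shows that $\kappa^2\le c_{\bA}^2C_{\pi2}/(n\rho_{\bA})^2$, so Theorem~\ref{thm:main} removes the factor $C_{\pi1}\ge n-1$ from \eqref{eq:DW}. Also, Assumption~\ref{as:bounded} can be dropped at the cost of changing $R$ and doubling the constants (Appendix~\ref{app:noG}).

\section{Examples}\label{sec:examples}
This section explains why \eqref{eq:init} and the term $R\bar\gamma$ appear in our statements. We take $n=2$, $d=1$ and $\bA=\one\bpi^\top$, so that $\bB=\bm0$ and $\rho_{\bA}=1$. Assumptions \ref{as:graph}--\ref{as:het} hold in each example with $L=1$.

\medskip\noindent{\bf Normalization of $\bY^0$.}
Let $\bpi=(\frac34,\frac14)^\top$, $f_1(\theta)=-\theta$ and $f_2(\theta)=2\theta$. Then $F(\theta)=\theta/2$ and $s_k^2=\frac14$ for all $k$. If both rows of $\bY^0$ equal $(\frac35,\frac25)$, then $\bY^k=\bY^0$ and $\bar u^k=\frac12(-\frac54+\frac54)=0$, so $\Delta_T=0$. With $\gamma_k=c/(k+1)$, the right side of \eqref{eq:DW} tends to zero while the left side equals $\frac14$. Hence positivity of $\bY^0$ alone does not suffice.

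\medskip\noindent{\bf Early Perron Estimates.}
Keep the same $\bpi$ and $f_i$, and take $\bY^0=\bI$ and $\theta_1^0=\theta_2^0=0$. Then $\bar u^0=\frac12(-\frac34+\frac12)=-\frac18$, so $\Delta_1=-\gamma_0/16$, whereas $\Gamma_1=\gamma_0^3$. Any fixed positive combination of $\Delta_1$ and $\Gamma_1$ is negative for small $\gamma_0$. A bound that is uniform in the stepsizes therefore needs a term of order $\bar\gamma$, even when the agents start in agreement.

\medskip\noindent{\bf Initial Disagreement.}
Let $\bpi=(\frac12,\frac12)^\top$, $\bY^0=\bA$, $f_1=f_2=-\cos$, $\theta_1^0=-\theta_2^0=1$ and $\gamma_k\le1$. By induction, $\theta_1^{k+1}=-\theta_2^{k+1}=-\gamma_k\sin\theta_1^k$ lies in $[-1,1]\setminus\{0\}$. Thus $\Delta_T=0$ and $s_k>0$, and \eqref{eq:DW} with $\varsigma=0$ fails for every $T$.

\section{Conclusion}
We have given a short proof of the non-convex convergence bound for Di-DGD. Once the Perron estimation error is charged to the gradients, the stationarity measure and the consensus error bound each other in one weighted norm. A single substitution then gives the result, with explicit constants and without monotonicity of the stepsizes.

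\begin{thebibliography}{99}\small
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 1, pp. 48--61, 2009.
\bibitem{MA} V. S. Mai and E. H. Abed, ``Distributed optimization over weighted directed graphs using row stochastic matrix,'' in \emph{American Control Conference}, 2016, pp. 7165--7170.
\bibitem{Xi} C. Xi, V. S. Mai, R. Xin, E. H. Abed, and U. A. Khan, ``Linear convergence in optimization over directed graphs with row-stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 10, pp. 3558--3565, 2018.
\bibitem{DW} R. Du and H.-T. Wai, ``Decentralized learning with dynamically refined edge weights: A data-dependent framework,'' arXiv:2601.21355, 2026.
\bibitem{DW2} R. Du and H.-T. Wai, ``Dynamic edge weight refinement for decentralized optimization over directed graphs,'' arXiv:2612.18280, 2026.
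\bibitem{ZY} J. Zeng and W. Yin, ``On nonconvex decentralized gradient descent,'' \emph{IEEE Trans. Signal Process.}, vol. 66, no. 11, pp. 2834--2848, 2018.
\bibitem{Lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{NeurIPS}, 2017.
\bibitem{Assran} M. Assran, N. Loizou, N. Ballas, and M. Rabbat, ``Stochastic gradient push for distributed deep learning,'' in \emph{ICML}, 2019, pp. 344--353.
\bibitem{Kol} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020, pp. 5381--5393.
\bibitem{YLY} K. Yuan, Q. Ling, and W. Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, vol. 26, no. 3, pp. 1835--1854, 2016.
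\bibitem{NOS} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, no. 4, pp. 2597--2633, 2017.
\bibitem{LCLY} L. Liang, X. Chen, G. Luo, and K. Yuan, ``Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks,'' arXiv:2506.04600, 2025.
\bibitem{LLY} L. Liang, G. Luo, and K. Yuan, ``On the linear speedup of the push-pull method for decentralized optimization over digraphs,'' arXiv:2506.18075, 2025.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}. Cambridge University Press, 1985.
\end{thebibliography}

\appendix

\section{Preliminary Lemma}
\begin{lemma}\label{lem:finite}
Under Assumption \ref{as:graph} and \eqref{eq:init}, the constants $\kappa$, $c_{\bA}$, $R$ are finite, and $\kappa\ge\frac12$.
\end{lemma}
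\begin{proof}
The spectral radius of $\bB$ is less than one and equals $\lim_t\|\bB^t\|_2^{1/t}$ \cite[Sec.~5.6]{HJ}. Hence $\|\bB^t\|_2$ and $a_t$ decay geometrically. So does $\delta_t$, because $\bY^t-\one\bpi^\top=\bB^t\bP\bY^0$ by \eqref{eq:init}, and $\bpi>\bm0$. Finally, some $\pi_i\le1/n$, and then $\kappa\ge(\bP\bD)_{ii}=(\pi_i^{-1}-1)/n\ge\frac12$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
For a real sequence $x$, let $\|x\|_\gamma:=(\sum_{k<T}\gamma_kx_k^2)^{1/2}$. Put
\[
\bg^k:=\nabla F(\Hprm^k),\qquad e_k:=\|\bP\Prm^k\|_n,\qquad
\epsilon_k:=\|\bU^k-\nabla\bm F^k\|_n,\qquad h_k:=Le_k+\epsilon_k .
\]
The triangle inequality, with Assumption~\ref{as:smooth} for the first two bounds and Assumption~\ref{as:het} for the third, gives
\begin{equation}\label{eq:three}
\|\bar{\bu}^k-\bg^k\|\le h_k,\qquad s_k\le\|\bg^k\|+h_k,\qquad \|\bU^k\|_n\le s_k+\epsilon_k+\varsigma .
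\end{equation}

\noindent{\bf Descent.}
As $\kappa\ge\frac12$, we have $L\gamma_k\le1$. Smoothness of $F$, \eqref{eq:split} and \eqref{eq:three} yield
\[
F(\Hprm^{k+1})-F(\Hprm^k)
\le-\gamma_k\langle\bg^k,\bar{\bu}^k\rangle+\frac{\gamma_k}2\|\bar{\bu}^k\|^2
=\frac{\gamma_k}2\big(\|\bar{\bu}^k-\bg^k\|^2-\|\bg^k\|^2\big)
\le\gamma_k\Big(h_k^2-\frac{s_k^2}4\Big),
\]
where we used $\|\bg^k\|^2\ge s_k^2/2-h_k^2$. Summing over $k<T$,
\begin{equation}\label{eq:descent}
\|s\|_\gamma^2\le4\Delta_T+4\|h\|_\gamma^2 .
\end{equation}

\noindent{\bf Consensus.}
Let $x:=s+\epsilon$. By \eqref{eq:split} and \eqref{eq:three},
\[
e_k\le a_k+\sum_{t=1}^k\|\bB^{t-1}\bP\bD\|_2\,\big(\gamma_{k-t}x_{k-t}+\varsigma\gamma_{k-t}\big).
\]
For each fixed lag $t$, the inequalities $\gamma_k\gamma_{k-t}\le\bar\gamma^2$ and $\gamma_k\gamma_{k-t}^2\le\frac13\gamma_k^3+\frac23\gamma_{k-t}^3$ give, respectively,
\[
\sum_{t\le k<T}\gamma_k(\gamma_{k-t}x_{k-t})^2\le\bar\gamma^2\|x\|_\gamma^2,
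\qquad
\sum_{t\le k<T}\gamma_k\gamma_{k-t}^2\le\Gamma_T .
\]
The triangle inequality for $\|\cdot\|_\gamma$, applied to the sum over lags, thus shows that $\|e\|_\gamma\le\|a\|_\gamma+\kappa(\bar\gamma\|x\|_\gamma+\varsigma\sqrt{\Gamma_T})$. Since $L\kappa\bar\gamma\le\frac38$,
\begin{equation}\label{eq:consensus}
\|h\|_\gamma\le\tfrac38\|s\|_\gamma+z,\qquad
z:=L\kappa\varsigma\sqrt{\Gamma_T}+L\|a\|_\gamma+\tfrac{11}8\|\epsilon\|_\gamma .
\end{equation}

\noindent{\bf Substitution.}
By \eqref{eq:consensus} and convexity, $4\|h\|_\gamma^2\le(\frac34\|s\|_\gamma+\frac14\cdot8z)^2\le\frac34\|s\|_\gamma^2+16z^2$. Insert this in \eqref{eq:descent}, and apply Cauchy--Schwarz to $z$ with $1+1+(\frac{11}8)^2<4$:
\begin{equation}\label{eq:final}
\|s\|_\gamma^2\le16\Delta_T+64z^2
\le16\Delta_T+256\big(L^2\kappa^2\varsigma^2\Gamma_T+L^2\|a\|_\gamma^2+\|\epsilon\|_\gamma^2\big).
\end{equation}
Assumption~\ref{as:bounded} gives $\epsilon_k\le G\delta_k$, so $L^2\|a\|_\gamma^2+\|\epsilon\|_\gamma^2\le R\bar\gamma$. This proves \eqref{eq:main}. \qed

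\section{Proof of Corollary \ref{cor:DW}}\label{app:cor}
We have $n\bP\bD=\mathrm{Diag}(\bpi)^{-1}-\one\one^\top$ and $\sum_i\pi_i^{-1}\ge n^2$. Therefore
\[
\|n\bP\bD\|_F^2=\sum_{i=1}^n\frac{(1-\pi_i)^2+(n-1)\pi_i^2}{\pi_i^2}
=C_{\pi2}-2\sum_{i=1}^n\frac1{\pi_i}+n^2\le C_{\pi2}.
\]
We claim that $\|n\bP\bD\|_F^2\le C_{\pi1}C_{\pi2}/2$. For $n\ge3$ this follows from $C_{\pi1}=n-2+n\|\bpi\|^2\ge n-1\ge2$. For $n=2$, both numerators in the first sum equal $C_{\pi1}/2$. Hence
\begin{equation}\label{eq:kappa}
\kappa^2\le\Big(\frac{c_{\bA}}{\rho_{\bA}}\|\bP\bD\|_F\Big)^2\le\frac{c_{\bA}^2C_{\pi1}C_{\pi2}}{2n^2\rho_{\bA}^2}.
\end{equation}
As $C_{\pi2}+C_0\ge c_{\bA}^2C_{\pi2}$, condition \eqref{eq:DWstep} implies $L\kappa\gamma_k\le1/\sqrt8<3/8$. Theorem~\ref{thm:main} and \eqref{eq:kappa} now give \eqref{eq:cor}, since a minimum is at most a weighted mean.

If $R=0$, then \eqref{eq:cor} is \eqref{eq:DW}. If $\varsigma>0$, use $R\bar\gamma\le R/L\le R\,\Gamma_T/(L\gamma_0^3)$ to merge the last term of \eqref{eq:cor} into the second. The resulting factor depends on $R$, $\varsigma$ and $\gamma_0$, but not on $T$. \qed

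\section{Removing Assumption \ref{as:bounded}}\label{app:noG}
This extension is not needed for the results above. Inequality \eqref{eq:final} was derived without Assumption~\ref{as:bounded}, and $\epsilon_k\le\delta_k(s_k+\varsigma)$ holds by Assumption~\ref{as:het}. Choose $k_0$ such that $\delta_k\le\frac1{32}$ for all $k\ge k_0$. For $k<k_0$, the number $s_k$ is a continuous function of $(\gamma_0,\dots,\gamma_{k-1})\in[0,1/L]^k$. It is therefore at most some $S$ that does not depend on the stepsizes. For every $k$ we get
\[
256\,\epsilon_k^2\le\tfrac12s_k^2+512\,\delta_k^2(S^2+\varsigma^2).
\]
Substituting in \eqref{eq:final} gives \eqref{eq:main} with its right side doubled and with $G^2$ replaced by $2(S^2+\varsigma^2)$ in the definition of $R$. \qed

\end{document}
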